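# When Microbatching Can Keep the Optimum: Statistic Scope versus Tracked State

Claude

*Autonomous unpublished manuscript*

## Abstract

Recomputing a shared statistic on $b$ examples typically displaces the stationary points of a loss by order $1/b$. The usual remedies are to enlarge $b$ or to track statistics across steps. We determine how these resources can be exchanged when the goal is zero displacement. We allow any smooth update rule that reads $b$ independent examples, keeps $k$ auxiliary scalars, and has a nondegenerate mean equilibrium. For a regularized sum of $C$ log-normalizers, the displacement can be removed in every model if and only if $(k+1)b\ge C$. For a general analytic outer function, the exchange rate depends on its derivative. The worst-case scope is linear in $\lceil C/(k+1)\rceil$ if the derivative is rational but not polynomial, and at least exponential if it is algebraic but not rational. If it is transcendental, no finite scope saves a single tracked scalar. Below the product threshold the error can be large. For class-balanced mean estimation with unrestricted class frequencies, rules whose state equation is analytic, with a unique nondegenerate solution, have minimax error $\frac12(1-kb/C)_+$, up to an additive $(b+1)/(2C)$.

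## 1 Introduction

Many training losses use quantities shared across examples, such as class frequencies, contrastive normalizers and reward scales. Anonymous (2027) calls the examples that define such a quantity its *statistic scope*. That paper shows that a scope of $b$ examples changes the mean gradient, and moves a nondegenerate stationary point, by $O(1/b)$. Its remedy computes the statistic over the full batch of $B$ examples, which leaves an $O(1/B)$ shift from the population optimum. It also lists tracked state as an alternative. We ask how much scope and state are needed to remove the shift altogether.

Take a loss with 1,024 log-normalizers and microbatches of 32. The standard exact method keeps 1,024 running averages. We show that 31 tracked scalars suffice for every model, and that on some models no smooth rule with 30 has a nondegenerate equilibrium that follows the optimum. With square roots in place of logarithms, at least 170 are needed. With entropy terms $a\log a$, all 1,024 are needed at every finite scope.

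The reason is geometric. Populations that share an equilibrium form a set defined locally by at most $k+1$ equations of degree at most $b$. When $(k+1)b<C$, this set contains a complex line along which only the $C$ statistics move. The true optimum cannot stay fixed along such a line.

**Related work.** Tracking one scalar per statistic is standard in compositional optimization (Wang et al., 2017; Wang & Yang, 2022) and contrastive learning (Yuan et al., 2022). Yan et al. (2026) prove an $O(1/B)$ bias bound and a tracking guarantee for correlation losses. These results show that tracking suffices, without bounding how much is necessary.

The closest lower bounds come from property elicitation. Frongillo & Kash (2015) bound the number of reports needed with one observation. Casalaina-Martin et al. (2017) introduce the trade-off between reports and observations. They prove lower bounds for one report, including an example that no finite number of observations can handle. These two cases correspond to $b=1$ and $k=0$, whereas our bounds cover every pair $(k,b)$. We take from these works the idea of studying level sets.

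That expectations over $b$ samples are the polynomials of degree at most $b$ goes back to Halmos (1946). Counting equations to find lines on a variety is classical (see Debarre, 2001). Our use of Bézout's inequality is in the spirit of Strassen (1973).

**Contributions.**

- **Lower bounds for keeping the optimum.** For smooth rules with a nondegenerate equilibrium, we prove a product bound, an exponential bound, and a bound independent of scope. Together they cover every non-polynomial analytic outer function.
- **Large error below the threshold.** For class-balanced estimation, we nearly determine the minimax error of a class of trackers that includes all moving averages, however the parameter update uses them.
- **Matching rules.** The bounds are attained exactly for logarithms and transcendental derivatives, and within a constant factor for rational derivatives. The algebraic exponent is attained locally, for a scalar parameter and generic populations.

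## 2 Shared Statistics with Tracked State

### 2.1 A shared-statistic objective and two resources

Rows $x$ are drawn independently from a population $P$. For $\theta\in\mathbb R^p$, let

$$a_c(\theta)=\mathbb E_P\,m_c(\theta,x),\qquad J_P(\theta)=R(\theta)+\sum_{c=1}^C f(a_c(\theta)).\tag{1}$$

The *model* consists of the row statistics $m_c$ and a known regularizer $R$, both twice continuously differentiable in $\theta$. The function $f$ is real-analytic on an open interval $I$ containing the statistics. We write $g=f'$.

A **$(k,b)$-rule** keeps $z=(\theta,u)$ with $u\in\mathbb R^k$ and updates

$$z\leftarrow z-\eta\,h(z;x_1,\dots,x_b),\qquad H(z,P)=\mathbb E_{P^b}\,h(z;x_1,\dots,x_b).\tag{2}$$

We write $H=(H_\theta,H_u)$. The function $h$ need not be a gradient. A randomized rule is identified with its average over the internal randomness. Accumulating several microbatches leaves $H$ unchanged. Per-microbatch recomputation is thus a $(0,b)$-rule, and a global statistic gives a $(0,B)$-rule.

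A *base point* $(\theta_0,P_0)$ consists of a finitely supported population and a stationary point of $J_{P_0}$ with invertible Hessian. On this support, $H(z,\cdot)$ is a polynomial of degree at most $b$ in the probabilities.

**Definition 1 (Exactness).** A rule is *exact* at $(\theta_0,P_0)$ if there is $z_0=(\theta_0,u_0)$ such that:

1. $h$ is continuously differentiable near $z_0$, $H(z_0,P_0)=0$, and $\partial_zH(z_0,P_0)$ is invertible;
2. the resulting equilibrium $z(P)=(\theta(P),u(P))$ satisfies $\nabla J_P(\theta(P))=0$ for all $P$ near $P_0$ on the same support.

This requirement is local. The rule may be tailored to the model and to $P_0$, and its mean update may be far from $\nabla J_P$.

### 2.2 Examples

The lower bounds apply to any objective whose gradient is continuously differentiable in $(\theta,P)$ and has the following structure at one parameter value.

**Definition 2 (Slice).** A *slice of size $C$ for $g$* at $(\theta_0,P_0)$ is an affine family of populations $P_{a,w}$ on the support of $P_0$, indexed by an open subset of $I^C\times\mathbb R^C$ and containing $P_0$, such that

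$$\nabla J_{P_{a,w}}(\theta_0)=\Big(\sum_{c=1}^C w_c\,g(a_c)-\gamma\Big)\omega\tag{3}$$

for a constant $\gamma\ne0$ and a fixed vector $\omega\neq0$.

Appendix A constructs a model with a slice in each of the following cases.

**Sums of outer functions.** Objective (1) has a slice of size $C$ for every $g\not\equiv0$. Log-normalizers, as in a contrastive loss with $C$ fixed anchors and sampled negatives, give $g(t)=1/t$.

**Smooth Macro-F1.** For one-hot labels $y$ and predicted probabilities $s$, let $N_c=\mathbb E[y_cs_c]$, $D_c=\mathbb E[y_c+s_c]>0$ and $J=-\frac2C\sum_cN_c/D_c$. With $C\ge3$ classes there is a slice of size $C-2$ for $g(t)=1/t$.

**Reward normalization.** Let a row hold one frozen rollout for each of $C$ prompts, with rewards $r_c$ and scores $s_c(\theta)$. The objective $R-\sum_c\operatorname{Cov}(s_c,r_c)/\sqrt{\operatorname{Var}r_c+\epsilon}$ has a slice of size $C$ for $g(t)=(t+\epsilon)^{-1/2}$.

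## 3 How Much Scope and State the Optimum Requires

### 3.1 Warm-up: one ratio

Binary Smooth F1 has the form $J=-2N/D$, with $N=\mathbb E\,n(\theta,x)$ and $D=\mathbb E\,d(\theta,x)>0$. The familiar double-sampling device gives

$$h=-2\,[\,d(\theta,x_1)\nabla n(\theta,x_2)-n(\theta,x_1)\nabla d(\theta,x_2)\,],\qquad H=D^2\,\nabla J.$$

This update is a biased gradient, yet it has exactly the right zeros, with $b=2$ and no state. A lower bound on gradient bias therefore does not imply a shifted optimum.

Clearing $C$ denominators takes a scope proportional to $C$, while tracking them takes $C$ scalars. The next theorem limits every way of combining the two resources.

### 3.2 Three exchange rates

Call $g$ *algebraic of degree $q$* if $\Phi(t,g(t))\equiv0$ for an irreducible real polynomial $\Phi(t,Y)$ of degree $q$ in $Y$. Let $\delta$ be the degree of $\Phi$ in $t$. Rational functions have $q=1$. If no such $\Phi$ exists, $g$ is *transcendental*.

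**Theorem 1 (Scope–state lower bounds).** *Suppose a $(k,b)$-rule is exact at a base point that has a slice of size $C$ for $g$.*

*(a) If $g$ is rational and not a polynomial, then $(k+1)\,b\ge C$.*

*(b) If $g$ is algebraic of degree $q\ge2$, then $b^{\,k+1}\ge q^{\,C-k}$.*

*(c) If $g$ is transcendental, then $k\ge C$.*

The bounds do not depend on the number of parameters. The proof counts only state coordinates that vary at equilibrium, so a momentum buffer that vanishes there need not be included in $k$.

Appendix B gives the proof. Parts (b) and (c) compare field extensions. Part (a) rests on a classical count.

**Lemma 1 (Lines).** *Let $F_1,\dots,F_r$ be polynomials of degree at most $b$ on $\mathbb C^N$. Let $x\in\mathbb C^N$, and let $W$ be a linear subspace of dimension greater than $rb$. Then some nonzero $\rho\in W$ makes every $F_i(x+t\rho)$ constant in $t$.*

*Proof.* The coefficients of $t,\dots,t^b$ give at most $rb$ homogeneous equations of positive degree in $\rho$. Fewer than $\dim W$ such equations have a nonzero common solution (Hartshorne, 1977, Theorem I.7.2). ∎

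Theorem 1 shows that some shift remains below the threshold. We next bound its size.

## 4 The Size of the Shift Below the Threshold

### 4.1 Class-balanced estimation

A row is a class $c\in\{1,\dots,C\}$ and a label $y\in\{0,1\}$. Let $\pi_c$ be the class frequencies and $\mu_c=\mathbb E[y\mid c]$. Weighting squared loss by inverse class frequency gives

$$J_P(\theta)=\frac1{2C}\sum_c\mathbb E[(\theta-y)^2\mid c],\qquad\theta^\star(P)=\frac1C\sum_c\mu_c.$$

Call a rule **regular** if its state update is real-analytic in $u$, and the equation $H_u(\theta,u,P)=0$ has a unique solution $u(\theta,P)$, at which $\partial_uH_u$ is invertible. We require this for every $\theta$ and $P$, including populations with missing classes. The parameter update is unrestricted and may be discontinuous.

Stateless rules are regular. So are all moving-average rules, for which $h_u=u-\phi(\theta;x_1,\dots,x_b)$ with $\phi$ arbitrary.

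Let $\bar H(\theta,P)=H_\theta(\theta,u(\theta,P),P)$ be the mean parameter update once the state has settled. The *error* of the rule is the largest distance from the optimum at which this update fails to move toward it:

$$\operatorname{err}(h)=\sup\big\{|\theta-\theta^\star(P)|:\ \theta\in[0,1],\ \min_c\pi_c>0,\ (\theta-\theta^\star(P))\,\bar H(\theta,P)\le0\big\}.$$

Ignoring the data and moving toward $1/2$ has error $1/2$.

### 4.2 Minimax error

**Theorem 2 (Error below the threshold).** *Over regular $(k,b)$-rules,*

$$\frac12\Big(1-\frac{(k+1)b+1}{C}\Big)_+\ \le\ \inf_h\operatorname{err}(h)\ \le\ \frac12\Big(1-\frac{\max(k,1)\,b}{C}\Big)_+.\tag{4}$$

When $(k+1)b=o(C)$, every regular rule is therefore asymptotically no better in the worst case than ignoring the data. Appendix C finds populations on which all but $(k+1)b+1$ class means can be changed freely without changing the state or the sign of the update.

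These populations are highly imbalanced. There is no conflict with the $O(1/b)$ expansion of Anonymous (2027), whose constant depends on derivative bounds that grow as classes become rare. Theorem 2 shows that no regular rule well below the threshold can make the shift uniformly small.

## 5 Rules That Keep the Optimum

### 5.1 Tracking one scalar per group

Let $M=\lceil C/(k+1)\rceil$.

**Theorem 3 (Exact rules).** *For objective (1), an exact rule exists at every base point in each of the following cases:*

*(a) $g$ is a polynomial, $k=0$ and $b=\deg g+1$;*

*(b) $g$ is rational and $b=\delta M+1$, or $g(t)=1/t$ and $b=M$;*

*(c) $g$ is arbitrary, $k=C$ and $b=1$.*

*In these cases the equilibria correspond exactly to the stationary points of $J_P$, for every $P$.*

*(d) If $g$ is algebraic of degree $q$ and $p=1$, then $b=(1+\delta M)q^M$ suffices at generic base points, as specified in Appendix D.*

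*In all cases, if $\nabla^2J_{P_0}(\theta_0)\succ0$, a sufficiently fast state update makes the equilibrium linearly stable.*

Parts (a) and (c) are known constructions. For (b), write $g=N/D$ in lowest terms with $D>0$ on $I$. Split the statistics into groups $G_0,\dots,G_k$ of size at most $M$, and set

$$Q_j=\prod_{c\in G_j}D(a_c),\qquad A_j=Q_j\sum_{c\in G_j}g(a_c)\nabla a_c.$$

These are polynomials in population means. A product of $b$ means is estimated without bias by using a different row for each factor. We can therefore realize the mean field

$$H_{u_j}=u_jQ_j-Q_0\quad(1\le j\le k),\qquad H_\theta=Q_0\nabla R+A_0+\sum_{j=1}^ku_jA_j.\tag{5}$$

The state settles at $u_j=Q_0/Q_j$, where $H_\theta=Q_0\nabla J_P$. Appendix D completes the proof.

### 5.2 The resulting thresholds

Say that $(k,b)$ *suffices* for a family of objectives if an exact $(k,b)$-rule exists for every model and base point. Theorems 1 and 3, with the Macro-F1 variant of (5) in Appendix D, give the following.

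**Corollary 1.** *For a regularized sum of $C$ log-normalizers, $(k,b)$ suffices if and only if $(k+1)b\ge C$. For Smooth Macro-F1 with $C\ge3$ classes, the least sufficient scope lies between $(C-2)/(k+1)$ and $2M$. For reward normalization over $C$ prompts, sufficiency requires $k+1\ge(C+1)/\log_2(2b)$.*

Table 1: Worst-case requirements for objective (1).

| Derivative $g$ | Example $f(t)$ | Necessary | Sufficient |
|---|---|---|---|
| Polynomial | $t^2$ | no growth with $C$ | $k=0$, $b=\deg g+1$ |
| $1/t$ | $\log t$ | $b\ge M$ | $b=M$ |
| Other rational | $1/t$ | $b\ge M$ | $b=\delta M+1$ |
| Algebraic, $q\ge2$ | $\sqrt t$ | $b\ge q^{M-2}$ | $b=(1+\delta M)q^M$ for $p=1$ and generic base points |
| Transcendental | $t\log t$ | $k\ge C$ | $k=C$, $b=1$ |

## 6 Discussion

Logarithms, square roots and entropies all produce a leading $1/b$ bias, but the costs of removing their shifts differ widely. For a logarithm, doubling the scope roughly halves the required state. For a square root, scope saves at most a logarithmic factor. For an entropy, it saves nothing.

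Our results concern mean updates. We make no claim about sample efficiency, and the products in (5) can have high variance. The lower bounds count state coordinates that settle to an equilibrium, so they are not bounds on memory in bits. For example, they do not cover a counter that cycles through the classes and waits for each one. They also assume independent sampling. The constructions transfer to sampling without replacement from a population of known size, since $b$ distinct rows can simulate $b$ independent draws.

The exact constant for general rational derivatives remains open, as does the sharp algebraic exponent for vector parameters.

## A Slices for Section 2

All three models have $p=1$ and $\theta_0=0$.

**Objective (1).** Let $x=(\alpha,\beta)\in I^C\times\mathbb R^C$, $m_c=\alpha_c+\theta\beta_c$ and $R=\lambda\theta^2/2-\theta$. Choose a point with $\sum_cw_cg(a_c)=1$. Take as rows the vertices of a small simplex containing it in its interior. Barycentric coordinates define an affine family $P_{a,w}$ with mean $(a,w)$. Then $J'(0)=\sum_cw_cg(a_c)-1$, and $J''(0)=\lambda+\sum_cw_c^2g'(a_c)$ is positive for large $\lambda$.

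**Reward normalization.** Use the same $R$, with $s_c=\theta\beta_c$, $r_c\in\{-1,0,1\}$ and $\beta_c\in\{-L,L\}$. Put $a_c=\mathbb Er_c^2$ and $w_c=-\mathbb E\beta_cr_c$. Choose a full-support population with $\mathbb Er_c=0$ and $w_c>0$ for all $c$. Scale $L$ so that $\sum_cw_cg(a_c)=1$.

The functions $1,r_c,r_c^2,\beta_cr_c$ are linearly independent on the support. Hence an affine family varies $(a,w)$ freely while keeping $\mathbb Er_c=0$. On it, $J'(0)=\sum_cw_cg(a_c)-1$ and $J''(0)=\lambda$.

**Smooth Macro-F1.** A row has a class $j$ and a vector $v\in\mathbf 1^\perp\subset\mathbb R^C$. Near $\theta=0$ its prediction is

$$s=\mathbf 1/C+\theta v-\tfrac12\theta^2(e_j-\mathbf 1/C).$$

Let $v$ range over the vertices of a large simplex centered at zero in $\mathbf 1^\perp$. Populations are then affinely parametrized by the class frequencies $\pi$ and the matrix $W_{jc}=\mathbb E[y_jv_c]$, whose rows sum to zero. With indices modulo $C$, set

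$$W=\sum_cw_c\,(e_c-e_{c+1})(e_c-e_{c+2})^\top.$$

For $C\ge3$, this matrix has diagonal $w$ and zero row and column sums. Thus $D_c'(0)=0$ and $J'(0)=-\frac2C\sum_cw_c/a_c$, where $a_c=\pi_c+1/C$.

Fix $w_C=0$, $w_{C-1}=-1$ and $\pi_{C-1}=1/C$, and let $\pi_C$ absorb the remaining mass. This gives (3) in the first $C-2$ classes with $\gamma=C/2$. At uniform $\pi$ with $\sum_cw_c=0$, we have $J'(0)=0$ and $J''(0)=1-1/C>0$.

## B Proofs for Section 3

Identify populations in the slice with their coordinates $(a,w)$, and work near the base point. Put $\Lambda(a,w)=\sum_cw_cg(a_c)$ and $X=\{\Lambda=\gamma\}$. Since $\gamma\neq0$, the vector $\partial_w\Lambda$ is nonzero on $X$, so $X$ is a smooth hypersurface.

**Lemma 2 (Level sets).** *There are an integer $1\le r\le k+1$ and a nonempty relatively open set $X'\subset X$ with the following property. At each point of $X'$, some real polynomials $F_1,\dots,F_r$ of degree at most $b$ vanish and have independent differentials, and their common real zero set near that point lies in $X$.*

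*Proof.* By the implicit function theorem, $z(P)$ is continuously differentiable, and $J_P$ has a unique stationary point near $\theta_0$. By (3), that point is $\theta_0$ when $P\in X$. Exactness therefore gives $\theta(P)=\theta_0$ on $X$. Differentiating $\nabla J_P(\theta(P))=0$ at a point of $X$ gives

$$d\theta=-[\nabla^2J_P(\theta_0)]^{-1}\omega\,d\Lambda.$$

Hence $\ker d\theta$ is the tangent space of $X$.

Let $r-1\le k$ be the maximal rank of $d(u|_X)$, and let $X'$ be the open set where it is attained. Fix $P_1\in X'$ and put $z_1=z(P_1)$. Then $dz$ has rank $r$ at $P_1$. By the constant rank theorem, $V=\{P\in X:u(P)=u(P_1)\}$ is locally a submanifold of codimension $r$ in $\mathbb R^{2C}$.

The components of $H(z_1,\cdot)$ are polynomials of degree at most $b$ that vanish on $V$. Their differential at $P_1$ is $-\partial_zH\,dz$, which has rank $r$. Choose $r$ components with independent differentials. Their zero set is locally a manifold of codimension $r$ containing $V$, so it equals $V$ near $P_1$. ∎

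**Theorem 1(a).** Since $g$ is not a polynomial, it has a finite complex pole. Let $\nu$ be the largest order of such a pole. Let $\zeta_j$ be the poles of order $\nu$, with leading coefficients $\lambda_j\neq0$. Consider the finitely many conditions

$$\sum_{c\in T}\lambda_{j(c)}\,w_c\,(\zeta_{j(c)}-a_c)^{-\nu}\ne0,\tag{6}$$

one for each nonempty $T\subset\{1,\dots,C\}$ and each assignment $c\mapsto j(c)$.

For fixed $a$, the points of $X$ form an affine hyperplane in $w$ that misses the origin. No nonzero linear form vanishes on all of it. So (6) holds on a dense subset of $X$. Choose such a point $(a,w)\in X'$ and take $F_1,\dots,F_r$ from Lemma 2.

Near this point, the complex zero set of the $F_i$ is a holomorphic graph over $2C-r$ coordinates. On this graph $\Lambda-\gamma$ vanishes for real values of those coordinates, so it vanishes identically.

Suppose $rb<C$. Lemma 1 gives a nonzero $\rho\in\mathbb C^C$ with $F_i(a+t\rho,w)=0$ for all $i$ and $t$. Therefore

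$$\sum_cw_c\,g(a_c+t\rho_c)=\gamma\tag{7}$$

for small $t$, and hence as an identity of rational functions.

Pick $c_0$ with $\rho_{c_0}\ne0$ and set $t_0=(\zeta_1-a_{c_0})/\rho_{c_0}\neq0$. Let $T$ be the nonempty set of $c$ for which $a_c+t_0\rho_c$ equals some $\zeta_{j(c)}$. The coefficient of $(t-t_0)^{-\nu}$ on the left of (7) is $\sum_{c\in T}\lambda_{j(c)}w_c\rho_c^{-\nu}$. This is $t_0^\nu$ times the sum in (6), so it is nonzero, contradicting (7). Thus $C\le rb\le(k+1)b$. ∎

**Theorem 1(b) and (c).** Take $F=(F_1,\dots,F_r)$ and its local zero set $V\subset X$ from Lemma 2. Move to a point of $V$ where the rank $s$ of $\partial_wF$ is maximal, and hence locally constant on $V$. Choose a set $S$ of $s$ independent columns of $\partial_wF$. Complete them to an invertible minor with $r-s$ columns of $\partial_aF$.

Locally, $V$ is an analytic graph over the remaining coordinates $y$. These include $n=C-r+s$ of the statistics, say $a_1,\dots,a_n$. Inside the fraction field of analytic functions on a small box in $y$, define

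$$\mathbb K_0=\mathbb R(y)\ \subset\ \mathbb K=\mathbb R(a,w)\ \subset\ \mathbb L=\mathbb K\big(g(a_1),\dots,g(a_C)\big).$$

*Step 1: $[\mathbb K:\mathbb K_0]\le b^r$.* The $r$ dependent coordinates solve $r$ equations of degree at most $b$ over $\mathbb K_0$, with invertible Jacobian. Each $\mathbb K_0$-embedding of $\mathbb K$ into its algebraic closure produces a different solution with invertible Jacobian. Such solutions are isolated. By Bézout's inequality, $r$ equations of degree at most $b$ have at most $b^r$ isolated solutions (Fulton, 1998, Example 8.3.1). So there are at most $b^r$ embeddings. In characteristic zero, this means the extension is algebraic of degree at most $b^r$.

*Step 2: $s-1$ of the $g(a_c)$ generate $\mathbb L$ over $\mathbb K$.* Since $\Lambda$ is constant on $V$, the differential $d\Lambda$ lies in the span of the $dF_i$ at every point of $V$. Hence $(g(a_c))_c$ lies in the row space of $\partial_wF$.

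By Cramer's rule, every column of $\partial_wF$ is a $\mathbb K$-linear combination of the columns in $S$. The same coefficients express every $g(a_c)$ through the $g(a_j)$ with $j\in S$. Substituting into $\Lambda=\gamma$ gives $\sum_{j\in S}\kappa_jg(a_j)=\gamma$ with $\kappa_j\in\mathbb K$. Because $\gamma\ne0$, some $\kappa_j$ is nonzero, and that generator can be dropped.

*Step 3: independence.* Put $q=\infty$ in the transcendental case. The functions $t^jg(t)^i$ with $j\geq0$ and $0\le i<q$ are linearly independent over $\mathbb R$ on every subinterval of $I$. Products of linearly independent families in separate variables are linearly independent. After clearing denominators, it follows that the products

$$\prod_{c\le n}g(a_c)^{i_c},\qquad0\le i_c<q,$$

are linearly independent over $\mathbb K_0$.

*Conclusion.* If $q=\infty$, the transcendence degree of $\mathbb L$ over $\mathbb K_0$ is at least $n$ and at most $s-1$. So $C-r+s\le s-1$, which gives $k\ge r-1\ge C$.

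If $q<\infty$, the coefficients of the irreducible polynomial $\Phi(t,Y)$ have no common zero in $t$. Thus $\Phi(a_c,Y)\neq0$, and each $g(a_c)$ has degree at most $q$ over $\mathbb K$. The three steps give

$$q^{\,C-r+s}\le[\mathbb L:\mathbb K_0]\le q^{\,s-1}b^{\,r}.$$

Hence $b^{k+1}\ge b^r\ge q^{C+1-r}\ge q^{C-k}$. ∎

## C Proofs for Section 4

Write $w_c=\pi_c\mu_c$.

**Upper bound.** Let $n=\min\{C,\max(k,1)b\}$ and

$$\hat\theta=\frac1C\Big(\sum_{c\le n}\mu_c+\frac{C-n}2\Big),\qquad|\hat\theta-\theta^\star|\le\frac12\Big(1-\frac nC\Big).$$

Split the first $n$ classes into $\max(k,1)$ groups $G_j$ of size at most $b$. Both $Q_j=\prod_{c\in G_j}\pi_c$ and $A_j=Q_j\sum_{c\in G_j}\mu_c$ are polynomials of degree at most $b$ in $(\pi,w)$.

For $k\ge1$, take $H_{u_j}=u_j-Q_j$ and $H_\theta=\theta-\frac{C-n}{2C}-\frac1C\sum_jA_j/u_j$, omitting terms with $u_j=0$. For $k=0$, take $H_\theta=Q_1(\theta-\hat\theta)$. These rules are regular, and $\bar H$ is a positive multiple of $\theta-\hat\theta$ when all classes are present. It can fail to point toward $\theta^\star$ only between $\theta^\star$ and $\hat\theta$.

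**Lower bound.** Fix $\theta=1/2$, $\mu_1=1/2$ and $0<\eta<1/2$. Use the affine coordinates $(\pi_c,w_c)_{c\ge2}$, with class 1 taking the remaining mass. By regularity and the holomorphic implicit function theorem, $u(P)$ extends holomorphically to a small polydisc $U$ around the origin.

*Step 1: rigid points.* For $S\subset\{2,\dots,C\}$, a population in $U$ has *type $S$* if its classes are exactly $S\cup\{1\}$ and $|\mu_c-1/2|<\eta$ on $S$. For $\rho\in\mathbb C^S$, let $P^{t\rho}$ be obtained from $P$ by multiplying $(\pi_c,w_c)$ by $1+t\rho_c$ for each $c\in S$. This is a complex line through $P$.

Call $P$ *rigid* for a holomorphic map $\Gamma$ on $U$ if $t\mapsto\Gamma(P^{t\rho})$ is nonconstant near zero for every $\rho\neq0$. By compactness of the unit sphere, rigidity is an open condition among points of type $S$. The origin, of type $\emptyset$, is vacuously rigid.

Choose a maximal set $S$ for which some point of type $S$ is rigid for $u$. Among these points, choose $P'$ to maximize the rank $r$ of the Jacobian of $u$ in the coordinates $(\pi_c,w_c)_{c\in S}$. Choose $r$ components $\tilde u$ and $r$ of these coordinates that give an invertible minor.

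Let $y$ denote the other coordinates belonging to $S$, and let $T=\{2,\dots,C\}\setminus S$. Near $P'$, the set $V=\{\tilde u=\tilde u(P')\}$ is a holomorphic graph over $(y,\pi_T,w_T)$, real for real arguments. The rank $r$ is locally constant among points of type $S$. Hence all of $u$ is constant on $V_0=V\cap\{\pi_T=w_T=0\}$.

*Step 2: a leading-term claim.* Let $G$ be holomorphic on $U$, real at real points, and not identically zero on $V$. We claim that there are a set $A\subset T$ and a sign $\sigma$ such that:

1. For any prescribed $\mu_c\in[0,1]$, $c\in T\setminus A$, the set $V$ contains a population with these means in which all classes are present, $|\mu_c-1/2|<\eta$ on $S\cup A$, and $\operatorname{sign}G=\sigma$.
2. Some point of $V$ of type $S\cup A$ is rigid for $(u,G)$.
3. If $G$ vanishes on $V_0$, then $A\neq\emptyset$.

Substitute $w_c=\pi_c\mu_c$ for $c\in T$ and expand on $V$:

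$$G=\sum_\beta\pi_T^\beta\,\Delta_\beta(y,\mu_T).\tag{8}$$

The series converges normally for small $\pi_T$, for $|\mu_c|\le2$, and for $y$ near its value at $P'$. The coefficient $\Delta_\beta$ involves $\mu_c$ only if $\beta_c>0$.

Fix positive weights $(\lambda_c)_{c\in T}$ that are linearly independent over $\mathbb Q$. Let $\alpha$ be the unique index with $\Delta_\alpha\not\equiv0$ that minimizes $\langle\lambda,\alpha\rangle$, and let $A$ be its support. Property 3 holds because $\Delta_0$ is the restriction of $G$ to $V_0$.

Choose real $y$ near its value at $P'$, and real $\mu_A$ within $\eta$ of $1/2$, with $\Delta_\alpha(y,\mu_A)\ne0$. Let $\sigma$ be the sign of this number. By openness, we may assume that the point $P''\in V_0$ with coordinate $y$ is rigid for $u$. Setting $\pi_c=\tau^{\lambda_c}$ on $T$ gives

$$G=\tau^{\langle\lambda,\alpha\rangle}\big(\Delta_\alpha(y,\mu_A)+o(1)\big)\qquad(\tau\downarrow0),$$

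whatever the means on $T\setminus A$. This proves property 1.

For property 2, let $P_\tau\in V$ have the same $y$ and $\mu_A$, with $\pi_c=\tau^{\lambda_c}$ on $A$ and $\pi_c=0$ on $T\setminus A$. Then $P_\tau\to P''$. Suppose that, along a sequence $\tau\downarrow0$, there are unit vectors $\rho^\tau\in\mathbb C^{S\cup A}$ for which $u$ and $G$ are constant on $P_\tau^{t\rho^\tau}$. By the identity theorem this holds on a fixed small disc of $t$. Pass to a subsequence with $\rho^\tau\to\rho$.

In the limit, $u$ is constant on $(P'')^{t\rho_S}$, so $\rho_S=0$. Since $\tilde u$ is constant on each line, the lines lie in $V$ for small $t$, and (8) applies. Their $y$-coordinates converge to $y$, so

$$\tau^{-\langle\lambda,\alpha\rangle}\,G\big(P_\tau^{t\rho^\tau}\big)\ \longrightarrow\ \Delta_\alpha(y,\mu_A)\prod_{c\in A}(1+t\rho_c)^{\alpha_c}.$$

The left side does not depend on $t$, and every $\alpha_c$ on the right is positive. Hence $\rho_A=0$, contradicting $\|\rho\|=1$. This proves the claim.

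*Step 3: the state is constant on $V$.* Otherwise, apply the claim to some $G=u_j-u_j(P')$ that is not identically zero on $V$. It vanishes on $V_0$, so $A\ne\emptyset$. Property 2 gives a point of type $S\cup A$ that is rigid for $u$, contradicting the maximality of $S$.

*Step 4: few classes determine the update.* Let $u'=u(P')$ and $G=H_\theta(1/2,u',\cdot)$. This polynomial has degree at most $b$, and by Step 3 it equals $\bar H(1/2,\cdot)$ at populations in $V$. Apply the claim to $G$. If $G\equiv0$ on $V$, properties 1 and 2 hold with $A=\emptyset$ and $\sigma=0$.

Let $P$ be the rigid point from property 2. If $|S\cup A|>(k+1)b$, Lemma 1 gives $\rho\ne0$ such that the $k+1$ polynomials $H_u(1/2,u',\cdot)$ and $G$ are constant on $P^{t\rho}$. Then $u'$ solves the state equation along this line. Local uniqueness in the implicit function theorem gives $u(P^{t\rho})=u'$ for small $t$, contradicting rigidity. So $|S\cup A|\le(k+1)b$.

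Finally, use property 1 to set all means on $T\setminus A$ to $1$ if $\sigma\ge0$, and to $0$ otherwise. In the first case $\bar H(1/2,P)\ge0$ and

$$\theta^\star-\frac12\ \ge\ \frac{C-(k+1)b-1}{2C}-\eta.$$

The second case is symmetric. Whenever the right side is positive, the update at $\theta=1/2$ fails to move toward $\theta^\star$. Letting $\eta\downarrow0$ proves (4). ∎

## D Proofs for Section 5

Each rule below has the following form near its equilibrium. The matrix $\partial_uH_u$ is diagonal and positive, and eliminating $u$ turns $H_\theta$ into $Q\nabla J_P$ for a scalar $Q>0$. At a stationary point, the Schur complement in $\partial_zH$ is then $Q\nabla^2J_P$. Hence $\partial_zH$ is invertible and the rule is exact.

For stability, multiply $H_u$ by $\kappa$ and let $\kappa\to\infty$. Then $p$ eigenvalues of the Jacobian tend to those of $Q\nabla^2J_P$. The other $k$, divided by $\kappa$, tend to those of $\partial_uH_u$. If the Hessian is positive definite, all eventually have positive real part.

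**Part (a).** Take $H=\nabla J_P$, a polynomial of degree $\deg g+1$ in the means $(a,\nabla a)$.

**Part (b).** In (5), $\partial_uH_u=\operatorname{diag}(Q_1,\dots,Q_k)$ and $Q=Q_0$. Since $\delta=\max(\deg N,\deg D)$, all degrees are at most $\delta M+1$. For $g(t)=1/t$ they are at most $M$.

**Smooth Macro-F1.** Use (5) with $R=0$, $Q_j=\prod_{c\in G_j}D_c^2$ and $A_j=-\frac2CQ_j\sum_{c\in G_j}\nabla(N_c/D_c)$. Both have degree at most $2M$ in population means.

**Part (c).** Take $h_{u_c}=u_c-m_c(\theta,x)$ and $h_\theta=\nabla R+\sum_cg(u_c)\nabla m_c(\theta,x)$, as in Wang et al. (2017).

**Part (d).** Write $w_c=\partial_\theta a_c$. Let $\phi(t)$ be the leading coefficient of $\Phi(t,Y)$, and let $Y_1(t),\dots,Y_q(t)$ be its roots. For a group $G$ of size $n\le M$, define

$$\Psi_G(\xi)=\prod_{c\in G}\phi(a_c)^{q^{n-1}}\prod_{i\in\{1,\dots,q\}^G}\Big(\xi-\sum_{c\in G}w_cY_{i_c}(a_c)\Big).$$

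For each $c$, the second product is symmetric in the roots at $a_c$ and has degree $q^{n-1}$ in each root. It is therefore a polynomial of degree at most $q^{n-1}$ in their elementary symmetric functions, and the first product clears the denominators. Thus $\Psi_G$ is a real polynomial in $(\xi,a,w)$. Its degree in $(a,w)$ is at most $q^n+n\delta q^{n-1}\le(1+\delta M)q^M$.

Call the base point *generic* if, for each group $G_j$, the partial sum $\xi_j=\sum_{c\in G_j}w_cg(a_c)$ is a simple root of $\Psi_{G_j}$. This holds when each $a_c$ avoids a finite set and $w$ avoids finitely many hyperplanes through the origin that depend on $a$. In particular, the first model in Appendix A has generic base points, and Theorem 1(b) applies to them.

Take

$$H_{u_j}=\pm\Psi_{G_j}(u_j)\quad(1\le j\le k),\qquad H_\theta=\pm\Psi_{G_0}\Big(-R'(\theta)-\sum_{j=1}^ku_j\Big).$$

Because the roots are simple, the signs can be chosen so that these are locally positive multiples of $u_j-\xi_j$ and $R'+\xi_0+\sum_ju_j$. Eliminating $u$ gives a positive multiple of $J_P'$, as required. This rule may have other equilibria away from the base point. ∎
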